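\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\title{A short proof of the hypercube theorem for dense sets and toric codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bell, Monahan, Satriano, Situ, and Xie proved that, for fixed $N\geq2$ and
$c\in(0,1)$, the largest dimension of an affine hypercube guaranteed in every
subset of $\{0,1,\dots,N-1\}^n$ of density at least $c$ is asymptotic to
$\log_2 n$. We give a short proof. The lower bound, in the sharper form
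$\log_2 n-O(1)$, comes from a single injection, with no density recursion and
no Cauchy--Schwarz inequality. It implies directly that there are no good
infinite families of toric codes over a fixed field $\F_q$ with $q\geq3$.
\end{abstract}

\maketitle

\section{Introduction}

Toric codes, which go back to Hansen \cite{Han00}, turn questions about error
correction into questions about lattice polytopes. Let $q\geq3$ be a fixed
prime power.\footnote{The case $q=2$ must be excluded: there the only polytope
is $\{0\}$, and its code has length $1$.} A nonempty integral convex polytope
$P\subseteq[0,q-2]^n$ defines a code whose words are the evaluations, at all
points of $(\F_q^\times)^n$, of the polynomials over $\F_q$ with exponents in
$P\cap\Z^n$. Its \emph{information rate} is $R(P):=|P\cap\Z^n|/(q-1)^n$. Its
\emph{relative minimum distance} $d(P)$ is the least proportion of nonzero
entries in a nonzero word. Soprunov and Soprunova asked whether both can stay
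large as $n$ grows.

\begin{definition}[{\cite[Section 4]{SS10}, \cite[Definitions 3.1 and 3.2]{Dol24}}]
An \emph{infinite family of toric codes} is a sequence of such polytopes
$P_i\subseteq[0,q-2]^{n_i}$ with $n_i\to\infty$. It is \emph{good} if $R(P_i)$
and $d(P_i)$ have positive limits.
\end{definition}

The obstruction to being good is the presence of large hypercubes. Consider
maps $F\colon\R^m\to\R^n$, $F(w)=Aw+b$, where $A$ and $b$ have integer entries.
If $F$ is injective, we call $F(\{0,1\}^m)$ an \emph{$m$-cube}. If the columns
of $A$ extend to a basis of $\Z^n$, we call $F$ \emph{unimodular}.

\begin{definition}[{\cite[Definition 4.1]{Dol24}, \cite[Definition 1.6]{Bel24}}]
Let $M(P)$ be the largest $m$ such that $F([0,1]^m)\subseteq P$ for some
unimodular $F$. For a nonempty finite set $S\subseteq\Z^n$, let $M_0(S)$ be the
largest $m$ such that $S$ contains an $m$-cube.
\end{definition}

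Dolorfino, Horch, Jabbusch, and Martinez \cite{Dol24} conjectured the following
statement, and Bell, Monahan, Satriano, Situ, and Xie proved it.

\begin{theorem}[{\cite[Theorem 1.5]{Bel24}}]\label{thm:codes}
Fix a prime power $q\geq3$. If $\{P_i\}_i$ is an infinite family of toric codes
with $\{M(P_i)\}_i$ bounded, then $R(P_i)\to0$. Moreover, no infinite family of
toric codes is good.
\end{theorem}

They deduced it from their main result, which concerns arbitrary dense sets.
Write $\delta(S):=|S|/|X|$ for the density of $S$ in a finite ambient set $X$.
We prove that result with error terms added.

\begin{theorem}[{cf.~\cite[Theorem 1.9]{Bel24}}]\label{thm:main}
For an integer $N\geq2$ and $c\in(0,1)$, let $f_N(n,c)$ be the minimum of
$M_0(S)$ over all $S\subseteq\{0,1,\dots,N-1\}^n$ with $\delta(S)\geq c$. As
$n\to\infty$,
\[
\log_2 n-O(1)\leq f_N(n,c)\leq\log_2 n+\log_2\log_2 n+O(1),
\]
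with constants depending only on $N$ and $c$. In particular,
$f_N(n,c)/\log_2 n\to1$.
\end{theorem}

The same estimates give their companion result, in which the density may tend
to zero.

\begin{theorem}[{\cite[Theorem 1.11]{Bel24}}]\label{thm:sparse}
Fix an integer $N\geq2$, and consider sequences of nonempty sets
$S_n\subseteq\{0,1,\dots,N-1\}^n$, $n\geq1$. If
$\limsup_n\frac1n\log_N|S_n|=1$, then $\{M_0(S_n)\}_n$ is unbounded. On the
other hand, for each $\epsilon>0$ there is a sequence with $\{M_0(S_n)\}_n$
bounded and $\frac1n\log_N|S_n|>1-\epsilon$ for all $n$.
\end{theorem}

The substance of Theorem~\ref{thm:main} is the lower bound. The proof in
\cite{Bel24} finds many dense slices of $S$, selects two with a large
intersection by inclusion--exclusion, and then estimates the iterates of a
recursion in $n$ and $c$. This is the pattern of Szemer\'edi's cube lemma
\cite{Sze69}; Karamanlis and Kravaris \cite[Section 3]{KK26} follow a similar
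one for metric copies of cubes. The shortest alternative we know in the
literature is to group the coordinates into $m$ equal blocks and apply
Erd\H{o}s's box theorem \cite{Erd64}. Its usual short proof applies
Cauchy--Schwarz $m$ times and then discards the degenerate boxes; see
\cite[Lemma 2.5]{Gre05}. That route gives $\log_2 n-\log_2\log_2 n-O(1)$.

Our proof needs no lower bound on the size of an intersection or on a number of
boxes, and degenerate boxes never arise. We grow a box from a point $x\in S$,
one block of coordinates at a time. If the box cannot be extended at some
block, then that block of $x$ can be recovered from the remaining data. So
every point of a set without large cubes has a short description, and such a
set must be small.

The resulting inequality, Lemma~\ref{l:injection}, is a bound for a very
unbalanced Zarankiewicz problem. For two blocks it is a weak form of a
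classical bound of \v{C}ul\'ik \cite{Cul56}, whose theorem was extended to
hypergraphs by Mulrenin and Nagle \cite{MN24}, and we claim no priority for the
inequality itself. Factors whose sizes grow by repeated squaring, as ours do,
were used for monochromatic boxes by Cooper, Fenner, and Purewal
\cite[Corollary 3.6]{CFP08}, who argue by Cauchy--Schwarz and a recurrence. Our
contribution is the observation that one injection already gives the sharp
growth rate of $f_N$. The upper bound uses the random construction of
\cite{Bel24}, with a union bound in place of the Lov\'asz Local Lemma.

Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:proofs} proves
the upper bound and deduces the three theorems. None of the results cited above
is used in the proofs.

\section{Lower bound for $f_N$}\label{sec:lower}

From now on $N\geq2$ is an integer, $[N]:=\{0,1,\dots,N-1\}$, and $\log$ means
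$\log_N$. This section proves the following.

\begin{proposition}\label{prop:lower}
Let $m\geq1$, and let $S\subseteq[N]^n$ satisfy $\delta(S)\geq N^{3-n/2^m}$.
Then $S$ contains a set
\[
x+\{0,v_1\}+\dots+\{0,v_m\},
\]
where $v_1,\dots,v_m\in\Z^n$ are nonzero and have pairwise disjoint supports.
In particular, $M_0(S)\geq m$.
\end{proposition}

We start with the injection. A \emph{box} in $X_1\times\dots\times X_m$ is a
product $\{x_1,y_1\}\times\dots\times\{x_m,y_m\}$, where $x_i$ and $y_i$ are
distinct elements of $X_i$ for each $i$.

\begin{lemma}\label{l:injection}
Let $X=X_1\times\dots\times X_m$ be a product of $m\geq1$ nonempty finite sets.
If $S\subseteq X$ contains no box, then
\[
\delta(S)\leq\frac{1}{|X_1|}+\frac{|X_1|}{|X_2|}+\dots
+\frac{|X_1|\cdots|X_{m-1}|}{|X_m|}.
\]
\end{lemma}

\begin{proof}
For each $x\in S$, choose $j\in\{1,\dots,m\}$ as large as possible, together
with elements $y_i\in X_i\setminus\{x_i\}$ for $i<j$, such that
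\begin{equation}\label{eq:partial}
\{x_1,y_1\}\times\dots\times\{x_{j-1},y_{j-1}\}
\times\{x_j\}\times\dots\times\{x_m\}\subseteq S.
\end{equation}
A choice exists because $j=1$ qualifies. Assign to $x$ the record
\[
(\,j;\ y_1,\dots,y_{j-1};\ x_1,\dots,x_{j-1},x_{j+1},\dots,x_m\,).
\]
The record determines $x$, because the omitted entry $x_j$ is the only element
of $X_j$ for which \eqref{eq:partial} holds. Indeed, if a second element $y_j$
worked, we could replace $\{x_j\}$ by $\{x_j,y_j\}$ in \eqref{eq:partial}. This
contradicts the choice of $j$ if $j<m$, and gives a box in $S$ if $j=m$.

There are at most $|X_1|\cdots|X_{j-1}|\cdot|X|/|X_j|$ records beginning with
$j$. Now sum over $j$ and divide by $|X|$.
\end{proof}

When the $X_j$ are blocks of coordinates, the lemma asks that each block be
somewhat longer than all the earlier ones together. So the lengths should
roughly double, and about $\log_2 n$ blocks fit.

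\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $r:=\lfloor n/2^m\rfloor$. Then $1\geq\delta(S)>N^{2-r}$, so $r\geq3$. The
positive integers $\ell_j:=2^{j-1}r-1$, for $1\leq j\leq m$, satisfy
\[
\ell_1+\dots+\ell_m<2^mr\leq n
\qquad\text{and}\qquad
\ell_1+\dots+\ell_{j-1}-\ell_j=2-r-j.
\]
Cut the $n$ coordinates into blocks of lengths $\ell_1,\dots,\ell_m$, and add
the leftover coordinates to the last block. This writes
$[N]^n=X_1\times\dots\times X_m$ with
\[
\sum_{j=1}^m\frac{|X_1|\cdots|X_{j-1}|}{|X_j|}
\leq\sum_{j=1}^mN^{2-r-j}<N^{2-r}<\delta(S).
\]
By Lemma~\ref{l:injection}, $S$ contains a box $\prod_j\{x_j,y_j\}$. Take
$x=(x_1,\dots,x_m)$, and let $v_j$ equal $y_j-x_j$ on the $j$-th block and $0$
elsewhere. Nonzero vectors with disjoint supports are linearly independent, so
the box is an $m$-cube.
\end{proof}

\section{Proof of the main theorems}\label{sec:proofs}

We first record the counting bound in the other direction; compare
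\cite[Proposition 3.1]{Bel24}.

\begin{proposition}\label{prop:upper}
Let $1\leq k\leq N^n$ and $m\geq0$ be integers. If $M_0(S)\geq m$ for every
$k$-element set $S\subseteq[N]^n$, then
\[
2^m\log(N^n/k)\leq n(m+1).
\]
\end{proposition}

\begin{proof}
A face of a cube is a cube, so every $k$-element set contains an $m$-cube; in
particular $k\geq2^m$. An affine map on $\R^m$ is determined by its values at
$0,e_1,\dots,e_m$, so $[N]^n$ contains at most $N^{n(m+1)}$ such cubes. Each
lies in a uniformly random $k$-element set with probability
\[
\prod_{i=0}^{2^m-1}\frac{k-i}{N^n-i}\leq\Big(\frac{k}{N^n}\Big)^{2^m}.
\]
The union bound gives $1\leq N^{n(m+1)}(k/N^n)^{2^m}$, and we take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:lower} applies to every set of density at least $c$ as
soon as $n/2^m\geq3+\log(1/c)$. Hence, for large $n$,
\[
f_N(n,c)\geq\Big\lfloor\log_2\frac{n}{3+\log(1/c)}\Big\rfloor=\log_2 n-O(1).
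\]

Next apply Proposition~\ref{prop:upper} with $m=f_N(n,c)$ and
$k=\lceil cN^n\rceil$. Since $\log(N^n/k)\to\log(1/c)>0$, we get
\[
m\leq\log_2 n+\log_2(m+1)+O(1).
\]
As $m\leq n$, this shows that $m=O(\log_2 n)$. Substituting this into the
right-hand side gives $m\leq\log_2 n+\log_2\log_2 n+O(1)$.
\end{proof}

We turn to codes. In \cite{Bel24}, the passage from $M_0$ to $M$ goes through a
result on Minkowski length. Disjoint supports make that step unnecessary. The
bound on $d(P)$ below is the one behind \cite[Proposition 4.2]{Dol24}.

\begin{proof}[Proof of Theorem~\ref{thm:codes}]
Let $N=q-1\geq2$ and $m\geq1$. We claim that every integral convex polytope
$P\subseteq[0,q-2]^n$ with $R(P)\geq N^{3-n/2^m}$ satisfies
\begin{equation}\label{eq:codes}
M(P)\geq m\qquad\text{and}\qquad d(P)\leq(1-1/N)^m.
\end{equation}
Apply Proposition~\ref{prop:lower} to $P\cap\Z^n$, which has density $R(P)$,
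and let $u_j$ be $v_j$ divided by the positive greatest common divisor of its
entries. By convexity, $x+\sum_jw_ju_j\in P$ for all $w\in[0,1]^m$. Each $u_j$
is primitive, so it extends to a basis of the coordinate lattice on its
support. The supports are disjoint, so $u_1,\dots,u_m$ extend to a basis of
$\Z^n$. Thus $M(P)\geq m$.

Since the $u_j$ extend to a basis, the homomorphism
$t\mapsto(t^{u_1},\dots,t^{u_m})$ maps $(\F_q^\times)^n$ onto
$(\F_q^\times)^m$. Therefore the polynomial $t^x\prod_j(t^{u_j}-1)$, whose
exponents lie in $P\cap\Z^n$, is nonzero at a proportion exactly $(1-1/N)^m>0$
of the points. This proves \eqref{eq:codes}.

If $M(P_i)<m$ for all $i$, the claim gives $R(P_i)<N^{3-n_i/2^m}\to0$. If
$R(P_i)$ has a positive limit, then for each $m$ the claim applies to $P_i$ for
all large $i$. Hence $d(P_i)\to0$, and the family is not good.
\end{proof}

It remains to treat the sparse case.

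\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
If $M_0(S_n)<m$ for all $n$, then $\log|S_n|<n+3-n/2^m$ by
Proposition~\ref{prop:lower}. So $\limsup_n\frac1n\log|S_n|\leq1-2^{-m}<1$,
which proves the first assertion.

For the second, we may assume $\epsilon<1$. Among the subsets of $[N]^n$ of
size $N^{n-\lfloor\epsilon n/2\rfloor}$, choose $S_n$ with $m_n:=M_0(S_n)$ as
small as possible. Then $\frac1n\log|S_n|>1-\epsilon$. For $n<2/\epsilon$ we
have $m_n\leq n<2/\epsilon$. For $n\geq2/\epsilon$,
Proposition~\ref{prop:upper} gives
\[
\frac{2^{m_n}}{m_n+1}\leq\frac{n}{\lfloor\epsilon n/2\rfloor}
\leq\frac4\epsilon.
\]
Hence $\{m_n\}_n$ is bounded.
\end{proof}

\end{document}
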